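\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{condA}{Condition 1}
\newtheorem*{condB}{Condition 1$'$}
\newtheorem*{condC}{Condition 2}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Finite Convergence of Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Bui, Loxton and Moeini on finite
and linear convergence of alternating projections between two closed, possibly
nonconvex, subsets of a Hilbert space, with the same hypotheses and constants.
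The proof uses no variational principle and no subdifferential calculus.
Instead, the required normal vector is obtained by projecting a single point,
taken at or near the centre of an explicit ball.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be nonempty closed subsets of a real Hilbert space $X$. A
sequence of \emph{alternating projections} starts at a point $x_0\in A$ and
satisfies
\[
x_{2n+1}\in P_B(x_{2n}),\qquad x_{2n+2}\in P_A(x_{2n+1})\qquad(n\ge0),
\]
where $P_A$ and $P_B$ are the set-valued nearest point maps. For intersecting
convex sets, the convergence theory is classical; see \cite{BauBor93}. For
intersecting nonconvex sets in a Euclidean space, Lewis, Luke and Malick
\cite{LewLukMal09} proved local linear convergence when the intersection is
transversal and one set is superregular. Drusvyatskiy, Ioffe and Lewis
\cite{DIL} then showed that a single weaker hypothesis, \emph{intrinsic
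transversality}, is enough.

When the sets are disjoint, one asks instead whether the iterates reach the
distance between them. Cheney and Goldstein \cite{CheGol59} studied convergence
in the limit for convex sets, and Behling, Bello-Cruz and Santos \cite{BBS}
obtained finite convergence for convex sets from an error bound. Bui, Loxton
and Moeini \cite{BLM} treated nonconvex sets. Their main result
\cite[Theorem~8]{BLM}, restated as Theorem~\ref{main} below, assumes a global
form of intrinsic transversality. It bounds the number of steps when the sets
are a positive distance apart, and gives a linear rate otherwise.

The difficulty lies in the \emph{distance decrease} theorem
\cite[Theorem~5.2]{DIL}. The proofs known to us first minimize a nonsmooth
function and then use subdifferential calculus to extract a normal vector. The
Euclidean proof in \cite{DIL} combines an error bound with the relation between
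slopes and limiting subgradients. The Hilbert space proof in \cite{BLM}
combines Ekeland's principle with the fuzzy sum rule for proximal
subdifferentials. The related decrease principle \cite[Theorem~3.2.8]{CLSW}
rests on a nonsmooth mean value inequality. The framework of Noll and
Rondepierre \cite{NolRon16} covers intrinsic transversality by appealing to the
argument of \cite{DIL}.

We construct the normal vector directly. Given $x\in A$ and $y\notin A$, we
inscribe in the oval
\[
\{v\in X:\ \norm{v-y}+c\norm{v-x}<R\}
\]
a suitable ball that meets $A$, and we project its centre onto $A$. This yields
a proximal normal by definition, and no nonsmooth function has to attain its
minimum. In infinite dimensions the centre may have to be moved slightly before
it has a projection. The classical fact that permits this has a short proof,
which we include, so the only outside results used are the Cauchy--Schwarz
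inequality and Baire's theorem.

Several ingredients are borrowed. The oval is a slight enlargement of Penot's
petal \cite{Pen86}. Minimizing over a petal is also the starting point of the
second proof of \cite[Theorem~5.1]{DIL}, which is the closest earlier argument;
it uses compactness and concerns slopes rather than normals. Bounding a sum of
distances by a weighted sum of their squares is the idea behind Weiszfeld's
algorithm \cite{Wei37}. The passage from distance decrease to convergence
follows \cite{DIL,BLM} in condensed form. What appears to be new is the use of
the inscribed ball in place of both the variational principle and the calculus.

Section~\ref{aux} proves the distance decrease theorem. Section~\ref{conv}
deduces the main theorem, and then its two variants
\cite[Theorems~13 and~15]{BLM}. The hypothesis of the last variant needs a
small correction, explained in Remark~\ref{closed}.

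\section{Preliminaries and auxiliary results}\label{aux}

We write $B_\delta(x)$ for the open ball of radius $\delta$ about $x$, and put
\[
d(x,A):=\inf_{a\in A}\norm{x-a},\qquad
P_A(x):=\{a\in A:\ \norm{x-a}=d(x,A)\}.
\]
The \emph{proximal normal cone} to $A$ at $a\in A$ is
\[
N_A(a):=\{t(q-a):\ t\ge0,\ q\in X,\ a\in P_A(q)\}.
\]
For $x,y,v\in X$ and $\lambda>0$, expanding the squares gives
\begin{equation}\label{ball}
\norm{v-y}^2+\lambda\norm{v-x}^2
=(1+\lambda)\norm{v-\frac{y+\lambda x}{1+\lambda}}^2
+\frac{\lambda}{1+\lambda}\norm{x-y}^2 .
\end{equation}
Hence every nonempty set of the form
$\{v:\norm{v-y}^2+\lambda\norm{v-x}^2<K\}$ is an open ball with centre
$(y+\lambda x)/(1+\lambda)$.

The following lemma and its category proof go back to Stechkin \cite{Ste63}. It
can be skipped in finite dimensions, where every point has a projection.

\begin{lemma}[Density of points with a projection]\label{dense}
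If $A\subset X$ is nonempty and closed, then the points $q$ with
$P_A(q)\ne\emptyset$ are dense in $X$.
\end{lemma}

\begin{proof}
For $k\ge1$, let $U_k$ consist of the centres of those open balls that meet $A$
in a nonempty set of diameter at most $1/k$. This set is open: if $B_\tau(p)$
is such a ball and $q$ is near $p$, then the smaller ball
$B_{\tau-\norm{q-p}}(q)\subset B_\tau(p)$ still meets $A$.

To see that $U_k$ is dense, take $p\in X$ and $t>0$, and choose $a\in A$ with
$\norm{a-p}^2<d(p,A)^2+t^2$. The ball
\[
\{v:\ \norm{v-p}^2+t\norm{v-a}^2<d(p,A)^2+t^2\}
\]
contains $a$, and each of its points in $A$ is within $\sqrt t$ of $a$. Its
centre $(p+ta)/(1+t)$ therefore belongs to $U_k$ for small $t$, and it lies
within $t(d(p,A)+t)$ of $p$.

By Baire's theorem, $\bigcap_kU_k$ is dense. For $q$ in this intersection, take
$a_n\in A$ with $\norm{a_n-q}\to d(q,A)$. Every open ball about $q$ that meets
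$A$ contains a tail of $(a_n)$. So $(a_n)$ is Cauchy, and its limit lies in
$P_A(q)$.
\end{proof}

We now give the new proof of the distance decrease theorem; compare
\cite[Theorem~5.2]{DIL} and \cite[Theorem~2]{BLM}.

\begin{theorem}[Distance decrease]\label{decrease}
Let $A\subset X$ be closed, $x\in A$, $y\notin A$ and $\alpha,\delta>0$. If
\begin{equation}\label{angle}
d\bigl(y-z,N_A(z)\bigr)\ge\alpha\norm{y-z}
\end{equation}
for every $z\in A\cap B_\delta(x)$, then $d(y,A)\le\norm{x-y}-\alpha\delta$.
\end{theorem}

\begin{proof}
Fix $c\in(0,\alpha)$ and $R>\norm{x-y}$, and put
\[
S:=\{z\in A:\ \norm{z-y}+c\norm{z-x}<R\},\qquad m:=d(y,S).
\]
It suffices to find $z\in S$ that violates \eqref{angle}. Such a point has
$\norm{z-x}\ge\delta$, so $d(y,A)\le\norm{z-y}<R-c\delta$, and we can let
$c\uparrow\alpha$ and $R\downarrow\norm{x-y}$.

Since $x\in S$ and $d(y,A)>0$, we have $0<m<R$. Every $z\in S$ satisfies
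\begin{equation}\label{bounds}
\norm{z-y}\ge m,\qquad \norm{z-x}<\frac{R-m}{c}.
\end{equation}
Choose $w\in S$ with $r:=\norm{w-y}$ so close to $m$ that
$\lambda:=c^2r/(R-r)$ satisfies
\begin{equation}\label{choice}
\lambda\,\frac{R-m}{c}<\alpha m .
\end{equation}
This is possible because the left side equals $cm$ at $r=m$. Consider
\[
E:=\{v\in X:\ \norm{v-y}^2+\lambda\norm{v-x}^2<rR\}.
\]
From $c\norm{w-x}<R-r$ we get $\lambda\norm{w-x}^2<r(R-r)$, so $w\in E$. By
\eqref{ball}, $E$ is an open ball with centre $p:=(y+\lambda x)/(1+\lambda)$,
and its radius exceeds $d(p,A)$. Moreover $A\cap E\subset S$, because for
$v\in E$ the Cauchy--Schwarz inequality gives
\[
\bigl(\norm{v-y}+c\norm{v-x}\bigr)^2
\le\Bigl(1+\frac{c^2}{\lambda}\Bigr)
\bigl(\norm{v-y}^2+\lambda\norm{v-x}^2\bigr)
<\frac Rr\cdot rR=R^2 .
\]

By Lemma~\ref{dense}, there are points $q$ arbitrarily close to $p$ that have a
projection $z\in P_A(q)$. Since $\norm{z-p}\le d(p,A)+2\norm{q-p}$, we have
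$z\in A\cap E\subset S$ when $q$ is close enough. The vector
\[
(1+\lambda)(q-z)=(y-z)+\lambda(x-z)+(1+\lambda)(q-p)
\]
belongs to $N_A(z)$. Hence, for $q$ close enough to $p$, \eqref{bounds} and
\eqref{choice} give
\[
d\bigl(y-z,N_A(z)\bigr)
\le\lambda\,\frac{R-m}{c}+(1+\lambda)\norm{q-p}
<\alpha m\le\alpha\norm{y-z}.
\]
Thus $z$ violates \eqref{angle}.
\end{proof}

\begin{remark}
In a Euclidean space one takes $q=p$. The point $z$ is then any projection onto
$A$ of one point of the segment $[x,y]$.
\end{remark}

The hypotheses in the next section are modelled on the following notion from
\cite[Definition~3.1]{DIL}.

\begin{definition}[Intrinsic transversality]
The sets $A$ and $B$ are \emph{intrinsically transversal} at
$\bar x\in A\cap B$, with degree $\alpha\in(0,1)$, if
\begin{equation}\label{T}
\max\left\{d\left(\frac{x-y}{\norm{x-y}},N_B(y)\right),\
d\left(\frac{y-x}{\norm{x-y}},N_A(x)\right)\right\}\ge\alpha
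\end{equation}
whenever $x\in A\setminus B$ and $y\in B\setminus A$ are sufficiently near
$\bar x$.
\end{definition}

\section{Convergence results}\label{conv}

From now on, $A,B\subset X$ are nonempty and closed, $\alpha\in(0,1)$, and
$(x_n)$ is a sequence of alternating projections. Put
\[
d:=d(A,B)=\inf_{a\in A}d(a,B),\qquad e_n:=\norm{x_{n+1}-x_n}.
\]
Then $e_0=d(x_0,B)$ and $e_{2n+1}=d(x_{2n+1},A)$. Also $d\le e_{n+1}\le e_n$,
because $x_n$ lies in the set onto which $x_{n+1}$ is projected. As in
\cite{BLM}, the minimum distance is \emph{attained in at most $2n+1$ steps} if
$d(x_{2n+1},A)=d$. We keep the names that the hypotheses have in that paper.

\begin{condA}
Every pair $x\in A\setminus B$, $y\in B$ with $d(y,A)>d$ satisfies \eqref{T}.
\end{condA}

One step of the method is controlled by the next lemma, which is
\cite[Lemma~7]{BLM}. Its reduction to distance decrease comes from the proof of
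\cite[Theorem~6.1]{DIL}.

\begin{lemma}\label{step}
Let $x\in A$, $y\in P_B(x)\setminus A$ and $\delta:=\alpha\norm{x-y}$. If the
pair $(z,y)$ satisfies \eqref{T} for every
$z\in(A\setminus B)\cap B_\delta(x)$, then
\[
d(y,A)\le(1-\alpha^2)\norm{x-y}.
\]
\end{lemma}

\begin{proof}
Let $z\in A\cap B_\delta(x)$. Then $z\notin B$, since $\delta<d(x,B)$. Let $u$
and $v$ be the unit vectors along $z-y$ and $x-y$, and let
$t:=\norm{z-y}/\norm{x-y}$. As $v\in N_B(y)$ and $\norm u=\norm v$,
\[
d\bigl(u,N_B(y)\bigr)\le\norm{u-tv}=\norm{tu-v}
=\frac{\norm{z-x}}{\norm{x-y}}<\alpha .
\]
So for the pair $(z,y)$ the second term in \eqref{T} is at least $\alpha$,
which is \eqref{angle}. Now apply Theorem~\ref{decrease}.
\end{proof}

\begin{theorem}[{\cite[Theorem~8]{BLM}}]\label{main}
Assume Condition~1.
\begin{enumerate}
\item If $d>0$, the minimum distance is attained in at most $2N+1$ steps, where
\[
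N:=\left\lfloor\log_{1-\alpha^2}\frac{d(A,B)}{d(x_0,B)}\right\rfloor .
\]
\item If $d=0$, then $\norm{x_{n+1}-x_n}\le(1-\alpha^2)^n\norm{x_1-x_0}$ for
all $n\ge0$, and $(x_n)$ converges to a point of $A\cap B$ with linear rate
$1-\alpha^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $e_{2N+1}>d$. For each $n\le N$ we then have
$d(x_{2n+1},A)>d$, so Lemma~\ref{step} gives $e_{2n+1}\le(1-\alpha^2)e_{2n}$.
Since $(e_n)$ is nonincreasing, $e_{2N+1}\le(1-\alpha^2)^{N+1}e_0<d$, a
contradiction.

(ii) Here Condition~1 says that \eqref{T} holds on
$(A\setminus B)\times(B\setminus A)$, which is symmetric in the two sets.
Lemma~\ref{step} therefore gives $e_{n+1}\le(1-\alpha^2)e_n$ whenever
$e_{n+1}>0$, and this inequality is trivial otherwise. Hence
$e_n\le(1-\alpha^2)^ne_0$ and $(x_n)$ is Cauchy. Its limit $\bar x$ lies in
both closed sets, and summing the steps gives
$\norm{x_n-\bar x}\le\alpha^{-2}(1-\alpha^2)^ne_0$.
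\end{proof}

This completes the proof of the main theorem. The same tools yield its two
variants, the first of which is local.

\begin{condB}
There are $a\in A$ and $b\in B$ with $\norm{a-b}=d$, and a number $\rho>0$,
such that every pair $x\in(A\setminus B)\cap B_{2d+\rho}(b)$,
$y\in B\cap B_{2d+\rho}(a)$ with $d(y,A)>d$ satisfies \eqref{T}.
\end{condB}

\begin{theorem}[{\cite[Theorem~13]{BLM}}]\label{local}
Assume Condition~1$'$, and let $x_0$ be sufficiently close to $a$.
\begin{enumerate}
\item If $d>0$, the minimum distance is attained in one step.
\item If $d=0$, the conclusions of Theorem~\ref{main}(ii) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{step} applies whenever $x\in A\cap B_{\rho/2}(a)$, $y\in P_B(x)$ and
$d(y,A)>d$. Indeed, $\norm{x-y}\le\norm{x-b}<d+\rho/2$, so $\norm{y-a}<d+\rho$
and $B_{\alpha\norm{x-y}}(x)\subset B_{2d+\rho}(b)$.

(i) Let $\norm{x_0-a}<\min\{\rho/2,\alpha^2d\}$, so that
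$e_0\le\norm{x_0-b}<(1+\alpha^2)d$. If $e_1>d$, the lemma gives
$e_1<(1-\alpha^4)d$, a contradiction.

(ii) Now $a=b$, and the condition is symmetric in the two sets. Let
$(1+\alpha^{-2})\norm{x_0-a}<\rho/2$, and note that $e_0\le\norm{x_0-a}$. If
$e_j\le(1-\alpha^2)^je_0$ for all $j\le n$, then
$\norm{x_n-a}\le\norm{x_0-a}+\alpha^{-2}e_0<\rho/2$, and so
$e_{n+1}\le(1-\alpha^2)e_n$. The bound on $e_n$ follows by induction, and
convergence follows as before.
\end{proof}

The second variant involves the normals to $A$ only, and has a parameter
$\beta\in[0,1]$.

\begin{condC}
Whenever $x\in A\setminus B$, $y\in P_B(x)$ and $d(y,A)>d$, inequality
\eqref{angle} holds at every $z\in A$ with
\[
\norm{z-y}\le\norm{x-y}\quad\text{and}\quad
\norm{z-x}<\alpha\bigl(\norm{x-y}-\beta d\bigr).
\]
\end{condC}

\begin{theorem}[{cf.\ \cite[Theorem~15]{BLM}}]\label{oneside}
Assume Condition~2.
\begin{enumerate}
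\item If $d>0$ and $\beta<1$, the minimum distance is attained in at most
$2N+1$ steps, where
\[
N:=\left\lfloor\log_{1-\alpha^2}\frac{(1-\beta)d}{e_0-\beta d}\right\rfloor .
\]
\item If $d=0$ or $\beta=1$, then $0\le e_n-d\le(1-\alpha^2)^{n/2}(e_0-d)$ for
all $n\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{decrease} we can arrange that
$\norm{z-p}\le\norm{x-p}$. If $x\in P_A(p)$, take $q=p$ and $z=x$. Otherwise
$d(p,A)<\norm{x-p}$, and any $q$ close enough to $p$ will do. Since
$p\in[x,y]$, it follows that $\norm{z-y}\le\norm{x-p}+\norm{p-y}=\norm{x-y}$.
Thus Theorem~\ref{decrease} needs \eqref{angle} only at points with
$\norm{z-y}\le\norm{x-y}$.

If $e_{2n+1}>d$, apply it to $x=x_{2n}$ and $y=x_{2n+1}$ with
$\delta=\alpha(e_{2n}-\beta d)>0$. This gives
$e_{2n+1}-\beta d\le(1-\alpha^2)(e_{2n}-\beta d)$. By the monotonicity of
$(e_n)$,
\[
e_{2n+1}>d\quad\Longrightarrow\quad
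e_{2n+1}-\beta d\le(1-\alpha^2)^{n+1}(e_0-\beta d).
\]
In case (i), the last expression is less than $(1-\beta)d$ at $n=N$, which
forces $e_{2N+1}=d$. In case (ii) we have $\beta d=d$, so
$e_{2n+2}-d\le e_{2n+1}-d\le(1-\alpha^2)^{n+1}(e_0-d)$ for every $n\ge0$.
\end{proof}

\begin{remark}\label{closed}
In \cite{BLM}, Condition~2 and Theorem~2 are written with an open ball about
$y$, that is, with $\norm{z-y}<\norm{x-y}$. That ball has to be read as closed.
For example, take $A=\{0,10\}$ and $B=\{2,11\}$ in $\R$. The open version of
Condition~2 holds vacuously, but the sequence $0,2,0,2,\dots$ never attains
$d=1$. Theorems~\ref{main} and~\ref{local} are not affected, and they are
proved above under their original hypotheses.
\end{remark}

\end{document}
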